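# A Short Proof that the Max Rank $k$-Matching Integrality Gap for Linear $r$-Uniform Hypergraphs Tends to $1-1/e$

Claude

*Autonomous unpublished manuscript*

## Abstract

Given an $r$-uniform hypergraph and an integer $k$, the max rank $k$-matching problem asks for $k$ hyperedges that can be assigned pairwise disjoint subsets of size $t$, with $t$ as large as possible. Sherman showed that for linear hypergraphs, the integrality gap of the fractional matching relaxation converges to $1-1/e$ as $r$ grows.

We give a short proof of both directions of this theorem, retaining the $O(\sqrt{\ln r/r})$ error term and the expected polynomial running time of the rounding. Apart from solving the LP, the only outside tool is Hoeffding's inequality, used once in each direction. We also observe that the rounding can be made deterministic.

## 1 Introduction

Let $\mathcal H(I,\mathcal A)$ be a hypergraph with item set $I$ and hyperedge set $\mathcal A$. It is *$r$-uniform* if each hyperedge has $r$ items, and *linear* if distinct hyperedges have at most one item in common. For $\mathcal S\subseteq\mathcal A$, write $I(\mathcal S)$ for the union of the hyperedges in $\mathcal S$.

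An *allocation* for $\mathcal S$ is a choice of pairwise disjoint sets $M(A)\subseteq A$, one for each $A\in\mathcal S$. The *rank* of $\mathcal S$ is the largest $t$ for which some allocation gives every member of $\mathcal S$ at least $t$ items. An instance $(I,\mathcal A,k)$ of the *Maximum Rank $k$-Matching* problem ($r$-MRkM) consists of an $r$-uniform hypergraph and a positive integer $k$. An *integral solution* is a set of $k$ hyperedges, and the objective is to maximize its rank.

The LP relaxation asks for weights $w:\mathcal A\to[0,1]$ satisfying
$$\sum_{A\in\mathcal A}w(A)=k,\qquad\qquad \sum_{A\ni i}w(A)\le 1\quad\text{for all } i\in I.$$
Its $0/1$ solutions are exactly the integral solutions of rank $r$. Accordingly, the *integrality gap* on a class of instances is the infimum of (optimal rank)$/r$ over those members of the class whose LP is feasible.

### 1.1 Related Work

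The problem was introduced by Sherman [She14], who showed that the integrality gap is $1/2$ in general. His main result [She14, Theorem 1.8] is that on linear hypergraphs it tends to $1-1/e$. This is the theorem we reprove, and his is the only earlier proof we know of.

Sherman's rounding selects hyperedges with probabilities slightly above their weights, divides each item among the selected hyperedges containing it, and dismisses those that receive too little. Linearity supplies the independence needed for concentration. We keep this outline. Its difficulty is that a hyperedge of weight near $1$ cannot be oversampled enough to offset the risk of dismissal. For this reason, Sherman separates heavy, medium and light hyperedges, and protects certain "stressed" heavy ones by a second dismissal rule with its own tail estimate. Items are divided fractionally using a theorem of Feige and Vondrák [FV10], and a generalized Hall theorem then makes the allocation integral.

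For the upper bound, Sherman samples random hyperedges and shows by a union bound that no $k$ of them cover many items. We also use a union bound on coverage. His construction further requires controlling the degrees, deleting hyperedges that violate linearity, and a Chernoff bound for negatively correlated variables. In a related direction, Cohen-Addad, Karthik and Lee [CKL21] prove hardness of approximating max coverage on set systems of large girth, under randomized reductions.

Dividing a single item among random contenders is known as contention resolution. The winning probability in our Lemma 2.2 is the one obtained, by a different rule, in [FV10]. Lee and Singla [LS18] give a short proof of the $1-1/e$ guarantee using random arrival times. Closest to our rule is that of Dughmi, Livanos and Nuti [DLN26, Lemma 3.1], who accept the first contender after a random position in a linear order, and obtain the online guarantee $1/2$. Our rule uses a cyclic order, and its analysis rests on the same identity as theirs. Finally, randomly partitioning the lines through each point of a finite geometry, as in Section 3.2, is a device familiar from Ramsey theory (see e.g. [MV24]).

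### 1.2 Basic Observations

We use three immediate facts. Removing hyperedges from a set cannot lower its rank, so it suffices to find *at least* $k$ hyperedges of the desired rank. If the LP is feasible, then $|\mathcal A|\ge k$. Lastly, the rank of $\mathcal S$ is at most $|I(\mathcal S)|/|\mathcal S|$.

### 1.3 Our Results

We prove Sherman's theorem in the following explicit form.

**Theorem 1.1.**

1. *Every linear $r$-MRkM instance whose LP is feasible has an integral solution of rank at least $\lfloor(1-1/e-\eta)r\rfloor$, where*
$$\eta:=\sqrt{\frac{\ln r}{r}}+\frac{2(1-1/e)}{r}=O\left(\sqrt{\frac{\ln r}{r}}\right).$$
*Such a solution can be computed in expected polynomial time.*

2. *For every $\epsilon>0$ and every sufficiently large $r$, some linear $r$-MRkM instance has a feasible LP and no integral solution of rank greater than $(1-1/e+\epsilon)r$.*

The simplification comes from three changes.

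* We bound the probability of dismissing a hyperedge $A$ by a small multiple of $1-w(A)$, which is the room available for oversampling it. One calculation then covers all weights, with no weight classes or stressed hyperedges.
* Each item is given whole to one hyperedge, by a rule whose analysis is a telescoping sum. Neither the theorem of [FV10] nor Hall's theorem is needed.
* The gap instance is obtained by randomly splitting points of an affine plane. It is always uniform, linear and regular, so only coverage has to be estimated.

In Section 4 we derandomize the rounding and recover the non-uniform version [She14, Theorem 7.2].

## 2 Preliminaries

### 2.1 A Concentration Bound

**Lemma 2.1** (Hoeffding [Hoe63])**.** *Let $Y$ be a sum of $n$ independent random variables with values in $[0,1]$, and let $\lambda>0$. Then each of $\Pr[Y\ge \mathbb E[Y]+\lambda]$ and $\Pr[Y\le \mathbb E[Y]-\lambda]$ is at most $e^{-2\lambda^2/n}$.*

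### 2.2 A Cyclic Contention Resolution Rule

Let $B_1,\dots,B_n$ be the hyperedges containing a given item, in any fixed order. Suppose each $B_j$ is selected independently with probability $p_j>0$, and set $y:=\sum_j p_j$.

**The cyclic rule.** Independently of the selection, draw a *pivot* $j$ with probability $p_j/y$. Give the item to the first selected hyperedge, if any, in the list
$$B_{j+1},\dots,B_n,B_1,\dots,B_j.$$

**Lemma 2.2.** *Conditioned on being selected, each of $B_1,\dots,B_n$ receives the item with probability*
$$\frac{1-\prod_{j}(1-p_j)}{y}\;\ge\;\frac{1-e^{-y}}{y}.$$

*Proof.* The rule is unchanged by a cyclic relabeling, so it suffices to consider $B_1$. If $B_1$ is selected and the pivot is $j$, then $B_1$ receives the item exactly when none of $B_{j+1},\dots,B_n$ is selected. The required probability is therefore
$$\sum_{j=1}^n\frac{p_j}{y}\prod_{l>j}(1-p_l)=\frac1y\sum_{j=1}^n\Big(\prod_{l>j}(1-p_l)-\prod_{l\ge j}(1-p_l)\Big)=\frac{1-\prod_{l}(1-p_l)}{y}.$$
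The inequality follows from $1-p_l\le e^{-p_l}$. $\square$

## 3 Linear Hypergraphs

### 3.1 The Rounding Procedure

Here we prove the first part of Theorem 1.1. The rank we aim for is
$$t:=\lfloor(1-1/e-\eta)r\rfloor=\left\lfloor(1-1/e)(r-2)-\sqrt{r\ln r}\right\rfloor .$$
For $r\le 3$ this is negative and any $k$ hyperedges will do, so assume $r\ge4$. Compute a solution $w$ of the LP. Discard the hyperedges of weight zero, and any item that lies in no remaining hyperedge. Set
$$\gamma:=\frac2r\le\frac12,\qquad\qquad p_A:=\frac{w(A)}{1-\gamma\,(1-w(A))}.$$
The denominator is at least $w(A)$ and at least $1-\gamma$. Hence $0<p_A\le1$, and
$$p_A\le\frac{w(A)}{1-\gamma}\le 2w(A).\tag{1}$$

**Cyclic-Rounding$(I,\mathcal A,w)$**

1. Form $\mathcal S$ by selecting each hyperedge $A$ independently with probability $p_A$.
2. Allocate every item by the cyclic rule, using independent pivots.
3. Return the set $\mathcal S'$ of hyperedges in $\mathcal S$ that received at least $t$ items.

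Step 2 itself provides an allocation giving each member of $\mathcal S'$ at least $t$ items. Only the size of $\mathcal S'$ is in question.

**Lemma 3.1.** *For every hyperedge $A$,*
$$\Pr[A\notin\mathcal S'\mid A\in\mathcal S]\le\gamma\,(1-w(A)).$$

*Proof.* Condition throughout on $A\in\mathcal S$. For $i\in A$, let $X_i$ indicate that $A$ receives $i$, and let $X:=\sum_{i\in A}X_i$. The variable $X_i$ is determined by the pivot of $i$ and by the selection of the other hyperedges containing $i$. By linearity, no other hyperedge contains two items of $A$. Thus the $X_i$ are independent.

By (1) and the LP constraint at $i$, the sum $y:=\sum_{B\ni i}p_B$ is at most $1/(1-\gamma)$. Lemma 2.2 gives
$$\mathbb E[X_i]\ge\frac{1-e^{-y}}{y}=\int_0^1e^{-ys}\,ds\ge\int_0^{1-\gamma}e^{-s/(1-\gamma)}\,ds=(1-\gamma)(1-1/e).$$
So $\mathbb E[X]\ge(1-1/e)(r-2)\ge t+\sqrt{r\ln r}$, and by Lemma 2.1,
$$\Pr[X\le t]\le r^{-2}.\tag{2}$$
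Also, $A$ can lose $i$ only if another hyperedge containing $i$ is selected. Using (1) and the LP constraint again,
$$\Pr[X_i=0]\le\sum_{B\ni i,\ B\ne A}p_B\le 2(1-w(A)).\tag{3}$$

Independence lets us multiply these two bounds. If $X<t$, then since $t\le r$, some $i\in A$ has both $X_i=0$ and $X-X_i<t$. For each fixed $i$ these two events are independent, and the second implies $X\le t$ because $t$ is an integer. Therefore
$$\Pr[X<t]\le\sum_{i\in A}\Pr[X_i=0]\cdot\Pr[X\le t]\le r\cdot2(1-w(A))\cdot r^{-2}=\gamma\,(1-w(A)).\qquad\square$$

By the lemma and the choice of $p_A$,
$$\Pr[A\in\mathcal S']\ge p_A\big(1-\gamma(1-w(A))\big)=w(A).$$
Summing over all hyperedges, we get
$$k\le\mathbb E\big[|\mathcal S'|\big]\le k-1+|\mathcal A|\cdot\Pr\big[|\mathcal S'|\ge k\big].$$
A run thus returns at least $k$ hyperedges with probability at least $1/|\mathcal A|$. We repeat until this happens, and output any $k$ members of $\mathcal S'$. All probabilities used are rationals of polynomial bit length, so the expected running time is polynomial. The first part of Theorem 1.1 follows. $\square$

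### 3.2 An Integrality Gap Upper Bound

For the second part of Theorem 1.1, we start from points and lines over a finite field, and split each point at random into $c$ items of equal degree. Splitting does not change the size of a line and cannot enlarge an intersection.

*Proof of Theorem 1.1, part 2.* Given $\epsilon>0$, fix a power of two $c\ge2$ with $(1-1/c)^c>1/e-\epsilon/2$. For $r>c$, let $q$ be the power of two with $r\le q<2r$, and set
$$d:=q/c,\qquad\qquad k:=cq.$$
Fix $R\subseteq\mathbb F_q$ of size $r$. The *points* are the $rq$ elements of $R\times\mathbb F_q$, and the *lines* are the $q^2$ sets $\{(x,ax+b):x\in R\}$ with $a,b\in\mathbb F_q$. Each line has $r$ points, each point is on $q$ lines, and two lines share at most one point.

Independently for each point $P$, partition the $q$ lines through $P$ uniformly at random into $c$ numbered groups of size $d$. The items are the pairs $(P,j)$ with $1\le j\le c$. Each line gives one hyperedge, consisting of those $(P,j)$ for which the line belongs to group $j$ at $P$.

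In every outcome the hypergraph is $r$-uniform and linear, and each item is in exactly $d$ hyperedges. The weights $w\equiv1/d$ therefore solve the LP, their sum being $q^2/d=k$. It remains to find an outcome in which every $k$ hyperedges cover at most $(1-1/e+\epsilon)kr$ items.

Fix a set $\mathcal S$ of $k$ lines, which we identify with their hyperedges. Let $s_P$ be the number of them through $P$. The average of $s_P$ over all points is $kr/(rq)=c$. Each group at $P$ is a uniformly random set of $d$ lines through $P$, so the item $(P,j)$ is left uncovered with probability $g(s_P)$, where
$$g(s):=\binom{q-s}{d}\Big/\binom qd .$$
The function $g$ is convex on $\{0,\dots,q\}$, since $g(s)-g(s+1)=\binom{q-s-1}{d-1}/\binom qd$ is nonincreasing. Hence the expected fraction of uncovered items is at least
$$g(c)=\prod_{l=0}^{c-1}\Big(1-\frac{d}{q-l}\Big).$$
As $r\to\infty$ this tends to $(1-1/c)^c$, so it exceeds $1/e-\epsilon/2$ for large $r$.

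Let $Z_P\in[0,1]$ be the fraction of the $c$ items at $P$ that $\mathcal S$ covers. These $rq$ variables are independent. Their sum is $|I(\mathcal S)|/c$, and we have just bounded its expectation by $(1-1/e+\epsilon/2)rq$. Since $kr=crq$, Lemma 2.1 with $\lambda=\epsilon rq/2$ gives
$$\Pr\big[|I(\mathcal S)|>(1-1/e+\epsilon)kr\big]\le e^{-\epsilon^2rq/2}.$$
There are at most $q^{2k}\le e^{2cq\ln(2r)}$ choices of $\mathcal S$. Once $r$ is large enough that $\epsilon^2r>4c\ln(2r)$, the union bound leaves an outcome in which all of them satisfy $|I(\mathcal S)|\le(1-1/e+\epsilon)kr$. In that instance, every integral solution has rank at most $(1-1/e+\epsilon)r$. $\square$

## 4 Extensions

The independence used in Lemma 3.1 also allows the expected size of $\mathcal S'$ to be computed exactly. The standard method of conditional expectations then applies.

**Proposition 4.1.** *For a linear $r$-MRkM instance whose LP is feasible, the solution in the first part of Theorem 1.1 can be computed in deterministic polynomial time.*

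*Proof.* Cyclic-Rounding makes independent random choices: one coin for each hyperedge and one pivot for each item. Suppose some of these have been fixed, and consider a hyperedge $A$ that can still belong to $\mathcal S$. Given $A\in\mathcal S$, the variables $X_i$ remain independent, as they depend on disjoint sets of choices.

Each $x_i:=\Pr[X_i=1]$ is an explicit sum of products, as in the proof of Lemma 2.2, with the probabilities of fixed choices replaced by $0$ or $1$. The distribution of $X$ is given by the coefficients of the polynomial $\prod_{i\in A}(1-x_i+x_iz)$. We can thus compute the conditional probability that $A\in\mathcal S'$, and hence the conditional expectation of $|\mathcal S'|$, exactly in polynomial time.

Now fix the choices one at a time, always taking a value that does not decrease this expectation. It starts at $k$ or more, so at the end $|\mathcal S'|\ge k$. $\square$

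Sherman notes that his rounding does not require uniformity [She14, Theorem 7.2]. The same is true of ours.

**Proposition 4.2.** *Let $\mathcal H(I,\mathcal A)$ be a linear hypergraph whose hyperedges all have at least $r\ge4$ items, and suppose the LP is feasible for $k$. With $\eta$ as in Theorem 1.1, one can compute in deterministic polynomial time $k$ hyperedges and an allocation $M$ for them such that $|M(A)|\ge\lfloor(1-1/e-\eta)|A|\rfloor$ for each chosen $A$.*

*Proof.* Keep $\gamma$ and $p_A$ as in Section 3.1, and give each hyperedge its own threshold
$$t_A:=\left\lfloor(1-\gamma)(1-1/e)|A|-\sqrt{|A|\ln|A|}\right\rfloor .$$
Since $(\ln x)/x$ decreases for $x\ge3$, we have $t_A\ge\lfloor(1-1/e-\eta)|A|\rfloor$. In the proof of Lemma 3.1, the bound in (2) becomes $|A|^{-2}$ and (3) is unchanged. The probability of dismissal is then at most $2(1-w(A))/|A|\le\gamma(1-w(A))$. So again $\mathbb E[|\mathcal S'|]\ge k$, and the proof of Proposition 4.1 applies. $\square$
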